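# One Short Proof of the Disagreement Bounds for Certifiable Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bazinet, Zantedeschi and Germain (2026) bound the true risk of a predictor by that of a surrogate, plus a term computed from their disagreement on held-out data. Their result has three forms, for zero-one, Lipschitz and bounded losses. Each is proved by reduction to a confidence bound quoted from the literature. We prove all three by one self-contained argument, with the same hypotheses and constants. Its only computation is a single line based on the weighted arithmetic-geometric mean inequality. It optimizes no parameter and uses no monotonicity, continuity or root of the binary relative entropy. The ingredients are classical, and the contribution is a shorter route through them.

## 1 Introduction

A large neural network is often hard to certify directly, while a smaller or more constrained model with nearly the same predictions is easy to certify. A guarantee for the second model becomes a guarantee for the first once we know how much they disagree. Disagreement can usually be measured without labels.

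Kääriäinen (2005) and Kääriäinen and Langford (2005) used this idea to transfer bounds from randomized to deterministic classifiers. Bazinet et al. (2026) developed it into a framework for deep networks, covering real-valued losses and distributions over surrogates. Related certificates appear in Göring et al. (2026) and Balachandran (2026).

The proofs of Bazinet et al. leave the probabilistic work to the test set bound of Langford (2005) and the Chernoff bound of Foong et al. (2022). These two results are themselves special cases of the disagreement bounds (Appendix B). Their proofs must therefore be counted in any comparison, as they are in Table 1.

**Table 1.** Steps used by complete proofs of the three disagreement bounds. The second row is the shortest route we could assemble from published statements.

| Route | Optimize a parameter | Reflect the tail | Truncate kl | Monotonicity of kl | Solve a kl equation |
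|---|:-:|:-:|:-:|:-:|:-:|
| Bazinet et al., with Langford and Foong et al. | yes | yes | yes | yes | yes |
| Bates et al. (2021), with Hoeffding (1963) | yes | yes | yes | yes | no |
| **This paper** | no | no | no | no | no |

We give a proof that avoids these five steps and quotes no concentration inequality. We never determine the set of observations on which the certificate fails. We take an arbitrary one, and the fact that it fails supplies exactly the inequality needed to bound the tail below it.

The savings in Table 1 concern the two real-valued bounds. For the zero-one bound alone, our argument is a compact form of the classical one: it is shorter than the proof of Bazinet et al., but we claim no new idea for it.

Section 3 states the results, Section 4 compares the proofs, and Appendix A contains the whole argument.

## 2 Background and Notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,C\}$. Let $\mathcal H$ be a class of predictors $h:\mathcal X\to\mathbb R^C$. A loss $\ell:\mathbb R^C\times\mathcal Y\to[B_\ell,T_\ell]$ has range $\lambda_\ell=T_\ell-B_\ell>0$. We write $h_{\max}(x)=\arg\max_j h(x)_j$, with ties broken by a fixed rule, and

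$$
\mathcal L_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(h(x),y),
\qquad
R_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}\big(h_{\max}(x)\ne y\big).
$$

The softmax of $v\in\mathbb R^C$ is the probability vector $\boldsymbol\sigma(v)$. All maps are assumed jointly measurable.

Fix $m\ge1$ and $\delta\in(0,1]$. The held-out sample is $L=((x_i,y_i))_{i=1}^m\sim\mathcal D^m$, and $U=(x_i)_{i=1}^m$ is its unlabeled part. The target $f\in\mathcal H$ and the surrogate, either a predictor $h$ or a distribution $Q$ on $\mathcal H$, are fixed before this sample is drawn.

Only the definitions from the rest of this section are used in our proof.

### 2.1 Binomial Tail Inversion

For $k\in\{0,\dots,m\}$, define

$$
\mathrm{Bin}(k,m,r)=\sum_{i=0}^k\binom mi r^i(1-r)^{m-i},
\qquad
\overline{\mathrm{Bin}}(k,m,\delta)=\sup\{r\in[0,1]:\mathrm{Bin}(k,m,r)\ge\delta\}.
$$

This is the upper confidence limit of Clopper and Pearson (1934) for a binomial proportion. Langford (2005) presents it as the test set bound.

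### 2.2 Relative Entropy Inversion

With the conventions $0\log(0/s)=0$ for $s\ge 0$ and $s\log(s/0)=+\infty$ for $s>0$, define

$$
\mathrm{kl}(q,r)=q\log\frac qr+(1-q)\log\frac{1-q}{1-r},
\qquad
\mathrm{kl}^{-1}(q,\epsilon)=\sup\{r\in[0,1]:\mathrm{kl}(q,r)\le\epsilon\}.
$$

Hoeffding (1963) bounded the tails of an average of independent $[0,1]$-valued variables in terms of $\mathrm{kl}$. Foong et al. (2022) derive from his inequality an upper confidence limit for the mean in terms of $\mathrm{kl}^{-1}$.

### 2.3 Other Proof Techniques

Bates et al. (2021, Proposition 2) invert any nondecreasing tail bound through the duality between tests and confidence intervals. The first paragraph of our proof is a version of that duality without the monotonicity hypothesis.

Our weights $q/p$ and $(1-q)/(1-p)$ are Bernoulli likelihood ratios. They appear in the calculus-free proof of Chernoff's bound for binary variables in Mulzer (2018, Section 3.4), who credits discussions with Devroye, Lugosi and Morin and points to Chen (2013). The arithmetic-geometric mean step that extends them to $[0,1]$ is Hoeffding's convexity step in another notation.

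Orabona and Jun (2024) express the same comparison as an inequality between betting wealth and $\mathrm{kl}$. Ming et al. (2026) obtain stronger confidence limits from that wealth, using demi-supermartingales.

## 3 Disagreement-Based Bounds

We first state a general scheme and then specialize it to the three kinds of loss. All proofs are in Appendix A.

**General scheme.** Call $Z:\mathcal X\times\mathcal Y\to[0,1]$ a *disagreement score with scale* $c\ge0$ if, for all $(x,y)$,

$$
\ell(f(x),y)\le\mathbb E_{h\sim Q}\,\ell(h(x),y)+c\,Z(x,y).
$$

Write $p=\mathbb E_{\mathcal D}Z$ and $\bar Z=\frac1m\sum_{i=1}^m Z(x_i,y_i)$. Taking expectations gives

$$
\mathcal L_{\mathcal D}(f)\le\mathbb E_{h\sim Q}\,\mathcal L_{\mathcal D}(h)+c\,p. \tag{1}
$$

It remains to replace $p$ by an observable quantity.

**Lemma 1.** *We have $\mathbb P\big(p\le u(\bar Z)\big)\ge1-\delta$ in each of the following cases.*

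*(a) $Z$ takes values in $\{0,1\}$, and $u(q)=\overline{\mathrm{Bin}}(mq,m,\delta)$ for $q\in\{0,\frac1m,\dots,1\}$.*

*(b) $Z$ takes values in $[0,1]$, and $u(q)=\mathrm{kl}^{-1}\big(q,\frac1m\log\frac1\delta\big)$ for $q\in[0,1]$.*

The two cases are the bounds of Langford and of Foong et al. We prove them together from the definitions.

### 3.1 Disagreement With the Zero-One Loss

For classification error, the relevant statistic is the fraction of inputs that receive different labels:

$$
d^{0\text{-}1}_U(f,h)=\frac1m\sum_{i=1}^m\mathbf 1\big[f_{\max}(x_i)\ne h_{\max}(x_i)\big].
$$

**Theorem 2** (Bazinet et al., 2026, Theorem 5). *Let $f,h\in\mathcal H$. With probability at least $1-\delta$ over $U$,*

$$
R_{\mathcal D}(f)\le R_{\mathcal D}(h)+\overline{\mathrm{Bin}}\big(m\,d^{0\text{-}1}_U(f,h),\,m,\,\delta\big).
$$

### 3.2 Disagreement With Lipschitz Losses

As in Appendix B of Bazinet et al., a loss is called $K_\ell$-Lipschitz if

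$$
|\ell(v,y)-\ell(w,y)|\le K_\ell\,\|\boldsymbol\sigma(v)-\boldsymbol\sigma(w)\|_1\qquad\text{for all }v,w,y.
$$

The matching statistic again needs no labels:

$$
d^{K_\ell}_U(f,h)=\frac1m\sum_{i=1}^m\|\boldsymbol\sigma(f(x_i))-\boldsymbol\sigma(h(x_i))\|_1 .
$$

**Theorem 3** (Bazinet et al., 2026, Theorem 6). *Let $f\in\mathcal H$, let $Q$ be a distribution on $\mathcal H$, and let $\ell$ be $K_\ell$-Lipschitz. With probability at least $1-\delta$ over $U$,*

$$
\mathcal L_{\mathcal D}(f)\le\mathbb E_{h\sim Q}\,\mathcal L_{\mathcal D}(h)+2K_\ell\,\mathrm{kl}^{-1}\!\left(\mathbb E_{h\sim Q}\frac{d^{K_\ell}_U(f,h)}2,\ \frac1m\log\frac1\delta\right).
$$

### 3.3 Disagreement With Non-Lipschitz Losses

For a general bounded loss, the losses themselves are compared on labeled data:

$$
d_L(f,h)=\frac1m\sum_{i=1}^m\big|\ell(f(x_i),y_i)-\ell(h(x_i),y_i)\big|.
$$

**Theorem 4** (Bazinet et al., 2026, Theorem 7). *Let $f\in\mathcal H$, let $Q$ be a distribution on $\mathcal H$, and let $\ell$ have range $\lambda_\ell$. With probability at least $1-\delta$ over $L$,*

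$$
\mathcal L_{\mathcal D}(f)\le\mathbb E_{h\sim Q}\,\mathcal L_{\mathcal D}(h)+\lambda_\ell\,\mathrm{kl}^{-1}\!\left(\mathbb E_{h\sim Q}\frac{d_L(f,h)}{\lambda_\ell},\ \frac1m\log\frac1\delta\right).
$$

**Remark.** The original proofs also bound the absolute value of the risk gap, and so does ours. Each score in Appendix A bounds the loss difference in both directions. Hence (1) also holds with target and surrogate exchanged, and the same event $\{p\le u(\bar Z)\}$ gives both inequalities.

## 4 Comparison With Earlier Proofs

**The original route.** With its citations expanded, the proof of Theorems 3 and 4 bounds a moment generating function, minimizes over its parameter, and reflects the variables to reach the lower tail (Mulzer, 2018, Theorem 5.1 and Corollary 4.1). Foong et al. then define a version of $\mathrm{kl}(q,p)$ truncated to zero for $q>p$ and check that it has the same inverse. Finally, they locate the lower root of $\mathrm{kl}(\cdot,p)=\epsilon$ and use monotonicity to identify the failure event with the tail below that root.

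**The route through generic inversion.** Proposition 2 of Bates et al. removes the root and covers the binomial case too. It still takes Hoeffding's inequality as input. It also requires a nondecreasing tail bound, so $\mathrm{kl}$ must be truncated and its monotonicity checked.

**Our route.** We keep three ingredients of Hoeffding's proof: Markov's inequality, independence and convexity. They are the first three relations of Equation (2) below. The failing value $q$ determines the weights in that equation, so nothing is left to optimize. The only facts about $\mathrm{kl}$ that we use are its formula and $\mathrm{kl}(q,q)=0$.

## 5 Conclusion

The three disagreement bounds follow at full strength from one pointwise comparison of losses and one argument about failing values. For real-valued losses, this removes the parameter optimization and all analysis of the function $\mathrm{kl}$. The simplification is modest, since the earlier proofs were already elementary. For the zero-one loss alone, we found nothing simpler in substance than the classical argument.

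## Appendix A. Proofs of the Main Results

**Proof of Lemma 1.** Call $q$ *failing* if $u(q)<p$. The events $\{\bar Z\le q\}$, for failing $q$, are nested and cover $\{u(\bar Z)<p\}$. It therefore suffices to show that each has probability at most $\delta$. (Take the largest failing $q$, or a sequence of failing values increasing to their supremum.) Fix a failing $q$. Then $p$ lies outside the set whose supremum defines $u(q)$.

(a) This says that $\mathrm{Bin}(mq,m,p)<\delta$. The left side equals $\mathbb P(\bar Z\le q)$, since $m\bar Z$ is binomial with parameters $m$ and $p$.

(b) This says that $e^{m\,\mathrm{kl}(q,p)}>1/\delta$. Also $q\le u(q)<p$, because $\mathrm{kl}(q,q)=0$. If $p=1$, then $\bar Z=1>q$ almost surely and we are done. Otherwise set

$$
a=\frac qp\ <\ 1\ <\ b=\frac{1-q}{1-p}.
$$

With $0^0=1$, the function $z\mapsto a^zb^{1-z}$ is nonincreasing on $[0,1]$ and equals $e^{\mathrm{kl}(q,p)}$ at $z=q$. Its $m$-th power thus exceeds $1/\delta$ whenever $z\le q$. Hence

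$$
\frac{\mathbb P(\bar Z\le q)}{\delta}
\ \le\ \mathbb E\Big[\big(a^{\bar Z}b^{1-\bar Z}\big)^m\Big]
\ =\ \Big(\mathbb E\big[a^{Z}b^{1-Z}\big]\Big)^m
\ \le\ \big(ap+b(1-p)\big)^m
\ =\ 1. \tag{2}
$$

The first equality is independence. The second inequality is the weighted arithmetic-geometric mean inequality $a^zb^{1-z}\le az+b(1-z)$. ∎

Each theorem now follows by inserting Lemma 1 into (1) with a suitable score.

**Proof of Theorem 2.** Take the zero-one loss and let $Q$ be the point mass at $h$. If $f$ errs, then $h$ errs or the two disagree. So $Z=\mathbf 1[f_{\max}(x)\ne h_{\max}(x)]$ is a score with scale $1$, and $\bar Z=d^{0\text{-}1}_U(f,h)$. Apply case (a). ∎

**Proof of Theorem 3.** Take $Z=\frac12\,\mathbb E_{h\sim Q}\|\boldsymbol\sigma(f(x))-\boldsymbol\sigma(h(x))\|_1$, which lies in $[0,1]$ because softmax vectors have unit $1$-norm. By the Lipschitz condition it is a score with scale $2K_\ell$, and $\bar Z=\mathbb E_{h\sim Q}\,d^{K_\ell}_U(f,h)/2$. Apply case (b). ∎

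**Proof of Theorem 4.** Take $Z=\mathbb E_{h\sim Q}|\ell(f(x),y)-\ell(h(x),y)|/\lambda_\ell\in[0,1]$. It is a score with scale $\lambda_\ell$, and $\bar Z=\mathbb E_{h\sim Q}\,d_L(f,h)/\lambda_\ell$. Apply case (b). ∎

## Appendix B. Additional Result

The following converse is not needed for the proofs above. It shows that any complete proof of the disagreement bounds also proves both confidence limits.

**Proposition 5.** *Lemma 1(a) is a special case of Theorem 2, and Lemma 1(b) is a special case of Theorem 4.*

**Proof.** Let $x\in[0,1]$ have the law of $Z$, let $C=2$, and let $y=1$ always. Put $h(x)=(1,0)$ and $f(x)=(1-x,x)$.

If $x$ takes values in $\{0,1\}$, then $R_{\mathcal D}(h)=0$, $R_{\mathcal D}(f)=p$ and $d^{0\text{-}1}_U(f,h)=\frac1m\sum_i x_i$. Theorem 2 then reads as Lemma 1(a).

In general, take $\ell(v,y)=\min\{1,\max\{0,v_2\}\}$ and let $Q$ be the point mass at $h$. Then $\lambda_\ell=1$, $\mathcal L_{\mathcal D}(h)=0$, $\mathcal L_{\mathcal D}(f)=p$ and $d_L(f,h)=\frac1m\sum_i x_i$. Theorem 4 then reads as Lemma 1(b). ∎
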